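# OPTIMAL EFFICIENCY AND COMPUTATION FOR SECOND-ORDER ESTIMATION IN HIGH-DIMENSIONAL BALANCED DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In fixed dimension, second-order least squares (SLS) improves on ordinary least squares when the errors are skewed. We study how much of this improvement survives when $p/n\to\kappa\in(0,1)$. The errors are independent with common, nondegenerate first four moments, and the hat matrix is entrywise close to $\kappa I$. We consider all estimators whose expectation depends only on the means and variances of the responses. Asymptotically, their minimax risk lies between the smallest and largest roots in $[0,1]$ of an explicit cubic. These roots coincide, and give the exact limit, whenever the kurtosis or the classical relative efficiency of SLS is at most 9. Exactly unbiased estimators approach the largest root. Under $4+\delta$ moments, so does an alternate updating method that needs only least squares fits and no values of the moments. For skewed errors, no unbiased estimator of any form attains the classical SLS variance in this setting.

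**Key words:** *second-order least squares, high-dimensional regression, Gauss–Markov theorem, duality, alternate updating method*

**Mathematics Subject Classification:** *62J05, 62C20, 90C20, 90C46*

## 1 Introduction

When the errors of a linear regression are skewed, the squared responses carry information that ordinary least squares (OLS) ignores. The SLS estimator of Wang and Leblanc [19] recovers it by fitting the first two conditional moments together. Let $\gamma$ be the skewness of the errors and $A+1$ their kurtosis. Apart from one direction, SLS multiplies the asymptotic covariance of OLS by
$$u_0=1-\gamma^2/A. \tag{1.1}$$
Kim and Ma [11] showed that SLS is semiparametrically efficient. Its objective is non-convex. Wang, Kong and Wang [20] gave an alternate updating method whose accumulation points are stationary, and they pointed to high-dimensional regression as the next step. Kil, Martsynyuk and Wang [10] recently developed inference and a quasi-Newton method. In all of this work the dimension is fixed.

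An older literature asks how far unbiased estimators can improve on OLS. Anderson [1] showed that quadratic terms can help when the errors are independent and homoskedastic. Koopmann [12] and Gnot et al. [7] developed the theory of such linear-plus-quadratic estimators. Hansen [9] showed that the improvement disappears if unbiasedness is also required under heteroskedasticity. Lei and Wooldridge [13] unify these results. To our knowledge, the size of the best improvement is not known when $p$ is comparable with $n$.

In that regime, the theory of M-estimation with Gaussian designs and identically distributed errors shows that residuals acquire an additional normal component [2, 5]. Our recursions have the form of orthogonal approximate message passing [14], whose universality is studied in [6, 8]. The comparison of such recursions with polynomial estimators is due to Montanari and Wein [15], and dual certificates for polynomial estimation appear in [18]. Here the design is deterministic, the errors need not be identically distributed, and the main lower bound has no restriction on total degree. We therefore prove the required limit theorem directly.

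This paper shows that, for balanced designs with $p/n\to\kappa$, formula (1.1) is replaced by the cubic equation
$$v=1-\frac{\gamma^2}{A+4\lambda v+2\lambda^2v^2},\qquad \lambda=\frac{\kappa}{1-\kappa}. \tag{1.2}$$
First, we express the best use of second-order information as a convex program. Second, we construct primal and dual solutions, which identify its limiting value whenever (1.2) has a unique root in $[0,1]$. For skewed errors this value is strictly worse than (1.1) and strictly better than that of every linear-plus-quadratic estimator. Finally, we give a data-driven algorithm that approaches it. If there are several roots, we determine the limit for estimators of large fixed degree, and obtain only upper and lower bounds for unrestricted degree.

Section 2 sets up the optimization model, and Section 3 proves the optimality theorem. Section 4 treats the algorithm. Section 5 evaluates the bound, and Section 6 concludes.

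## 2 Second-Order Estimation and the Optimization Model

Consider $y=X\beta+\varepsilon$, where $X$ is a deterministic $n\times p$ matrix of rank $p$, and put $H=X(X^TX)^{-1}X^T$. In the *SLS model* the errors are independent, with mean zero and a common unknown variance. Risks are evaluated under two assumptions.

**Assumption 1.** The errors are independent with mean zero. Their second, third and fourth moments are constants $\sigma^2,\mu_3,\mu_4$ with $\sigma^2(\mu_4-\sigma^4)>\mu_3^2$. Their laws may otherwise depend on $i$ and $n$.

**Assumption 2.** For some $\kappa\in(0,1)$, $\max_{i,j}|H_{ij}-\kappa\delta_{ij}|\to0$.

The inequality in Assumption 1 is the nondegeneracy condition of [20, Lemma 5.1]. Assumption 2 is what we mean by a *balanced* design, and it implies $\kappa_n:=p/n\to\kappa$. It holds almost surely for independent $N(0,\Sigma)$ rows with any nonsingular $\Sigma$ and $p/n\to\kappa$. Indeed, $a^THa$ then has a beta law for each unit vector $a$, and concentration and polarization apply. It also holds for $H=(I+n^{-1/2}S)/2$ with $S$ a symmetric Hadamard matrix.

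We use the normalized risk
$$R(\widehat\beta)=\sup_\beta\frac{\mathbb E\|X(\widehat\beta-\beta)\|^2}{p\sigma^2},$$
which equals 1 for OLS. From now on we rescale so that $\sigma=1$, and write $\gamma=\mu_3$, $A=\mu_4-1$ and $\tau=A-\gamma^2>0$.

**Definition 2.1.** An estimator is *second-order* if, for independent finitely supported $y_1,\dots,y_n$, its expectation depends only on their means and variances.

Let $\mathcal Q$ be the space of polynomials in $n$ variables of degree at most two in each variable. Their total degree can be as large as $2n$.

**Lemma 2.2.** *An estimator is second-order if and only if its coordinates belong to $\mathcal Q$.*

*Proof.* Sufficiency follows from independence. Conversely, fix all responses except $y_i$. A third divided difference is a signed measure on four points that annihilates $1,y_i,y_i^2$. Its normalized positive and negative parts have equal means and variances, so it also annihilates the estimator. Hence the estimator is quadratic in each variable separately. Lagrange interpolation in each variable completes the proof. □

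Let $R_n$ be the infimum of $R$ over second-order estimators, and $R_{n,d}$ the infimum over those of total degree at most $d$. The competitors may depend on $X$ and on the error moments.

For a positive definite $2\times2$ matrix $G$, give $\operatorname{span}(1,t,t^2)$ the inner product in which $1$ is a unit vector orthogonal to $t,t^2$, and $(t,t^2)$ has Gram matrix $G$. Its tensor power defines $\|\cdot\|_G$ on $\mathcal Q$. For vectors of polynomials, $\|m\|_G^2=\sum_i\|m_i\|_G^2$. We use two matrices $B$ and $B^*$, defined by
$$\|at+bt^2\|_B^2=a^2+2\gamma ab+Ab^2,\qquad \|at+bt^2\|_{B^*}^2=a^2+\frac{(2b-\gamma a)^2}{\tau}.$$

The *mean polynomial* of $h\in\mathcal Q$ is $\mathbb Eh(t+\varepsilon)=(e^{\Delta/2}h)(t)$, where $\Delta$ is the Laplacian. This map is a bijection of $\mathcal Q$ that preserves degree and commutes with translations. It sends $y_i$ to $t_i$ and $y_i^2-1$ to $t_i^2$, so
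$$\mathbb Eh(\varepsilon)^2=\|e^{\Delta/2}h\|_B^2.$$
Call a polynomial *invariant* if $h(t+X\beta)=h(t)$ for all $\beta$. Let $\mathcal H$ be the space of invariant elements of $\mathcal Q$.

**Lemma 2.3.** *A second-order estimator has finite risk if and only if the mean polynomial of $X\widehat\beta$ is $m=H(t+h)$ with $h\in\mathcal H^n$. Its risk is then $\|m\|_B^2/p$. Thus*
$$R_n=\min_{h\in\mathcal H^n}\ \frac1p\|H(t+h)\|_B^2. \tag{2.1}$$

*Proof.* The risk at $\beta$ is $\|m(X\beta+\cdot)-X\beta\|_B^2/p$. The expression inside the norm is a polynomial in $\beta$, so it is bounded exactly when it is constant. This means that $m-Ht$ is invariant. Also $m=Hm$. □

If Definition 2.1 allowed only means, the same program would give OLS. In this sense (2.1) is the second-order version of the Gauss–Markov problem.

For any polynomial $f$, let $[f]\in\mathcal Q$ be obtained by deleting all monomials divisible by some $t_i^3$. Since $B^*=\operatorname{diag}(1,2)B^{-1}\operatorname{diag}(1,2)$, we have the duality inequality
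$$|(f(\partial)h)(0)|\le\|[f]\|_{B^*}\|h\|_B,\qquad h\in\mathcal Q. \tag{2.2}$$

Let $F(v)$ be the right side of (1.2), and define
$$u_0=F(0),\quad u_{k+1}=F(u_k),\qquad v_0=1,\quad v_{k+1}=F(v_k).$$
The map $F$ is nondecreasing on $[0,1]$. Hence $u_k\uparrow v_-$ and $v_k\downarrow v_+$, the smallest and largest roots of (1.2) in $[0,1]$. If $\gamma\ne0$, then $u_0<v_-\le v_+<v_k$ for every $k$.

**Lemma 2.4.** *If $\mu_4\le9$ or $u_0\ge1/9$, then $v_-=v_+$ for every $\kappa$.*

*Proof.* Put $r=\lambda v>0$ and $D=A+4r+2r^2$. The derivative of $F(v)/v$ is negative exactly when $\gamma^2(A+8r+6r^2)<D^2$. If $A\le8$, this follows from $\gamma^2<A$ and
$$D^2-A(A+8r+6r^2)=(4r+2r^2)^2-2Ar^2\ge0.$$
If $\gamma^2\le8A/9$, it follows from $A+8r+6r^2<3D-2A$ and $9D^2-8A(3D-2A)=(3D-4A)^2$. □

## 3 Optimality

In this section we solve (2.1) asymptotically. Constants $C$ may depend on a fixed degree or iteration number, but not on $n$. Terms $o(1)$ are uniform in the observation indices. We write $\Gamma\simeq\Gamma'$ if the nuclear norm of $\Gamma-\Gamma'$ is $o(n)$.

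**Theorem 3.1.** *Under Assumptions 1 and 2, the following statements hold.*

*(i) $v_-\le\liminf R_n\le\limsup R_n\le v_+$. In particular, if $\mu_4\le9$ or $u_0\ge1/9$, then $R_n$ converges to the unique root of (1.2) in $[0,1]$.*

*(ii) For each fixed $k$ there are second-order estimators of degree at most $2^k$, exactly unbiased throughout the SLS model, with $\operatorname{Cov}(X\widehat\beta)\simeq v_kH$ and $R(\widehat\beta)\to v_k$.*

*(iii) For each fixed $d\ge1$, $\liminf R_{n,d}\ge v_{d-1}$. Consequently $R_{n,2}\to v_1$, and both $\liminf_nR_{n,d}$ and $\limsup_nR_{n,d}$ tend to $v_+$ as $d\to\infty$.*

The proof needs two lemmas. Let $|f|$ be the Euclidean norm of the coefficients of $f$. On elements of $\mathcal Q$ of bounded degree, it is equivalent to $\|f\|_G$ uniformly in $n$. We also use the following consequence of the Cauchy–Schwarz inequality:
$$\sum_i\|a_i\|^2=O(n),\quad\sum_i\|a_i-b_i\|^2=o(n)\quad\Longrightarrow\quad\operatorname{Gram}(a)\simeq\operatorname{Gram}(b). \tag{3.1}$$

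### 3.1 A polynomial recursion

Define
$$L=\frac{H-\kappa_nI}{1-\kappa_n},\qquad L'=I-\frac H{\kappa_n}.$$
Let $(W,w)$ be either $(L,\lambda)$ or $(L',1/\lambda)$. Assumption 2 and $H^2=H$ give
$$\|W\|\le C,\qquad \max_{i,j}|W_{ij}|\to0,\qquad \max_{i,j}|(W^2)_{ij}-w\delta_{ij}|\to0. \tag{3.2}$$
For a polynomial $\phi(t,\theta)=\sum_{a\le2}\sum_bc_{ab}t^a\theta^b$ with $c_{00}=c_{01}=0$, put
$$N_G(\phi,s)=\sum_b b!\,s^b\Big\|\sum_ac_{ab}t^a\Big\|_G^2.$$
Given such polynomials $\phi_0,\phi_1,\dots$, not depending on $n$, define vectors of polynomials and numbers by
$$\begin{aligned}
&\theta^0=0,&&g_i^k=\phi_k(t_i,\theta_i^k),&&\theta^{k+1}=Wg^k,\\
&s_0=0,&&\nu_k=N_G(\phi_k,s_k),&&s_{k+1}=w\nu_k.
\end{aligned}\tag{3.3}$$

**Lemma 3.2.** *For each fixed $k$, $\sum_i|g_i^k-[g_i^k]|^2=o(n)$, and $\operatorname{Gram}([g^k])\simeq\nu_kI$ in the inner product defined by $G$.*

*Proof.* Let $V$ be the orthogonal sum of planes $V_1,\dots,V_n$, where $V_i$ has a basis $\xi_{i1},\xi_{i2}$ with Gram matrix $G$. We call $i$ a *site*. Let $\mathcal F$ be the polynomial algebra in the $\xi_{ia}$. Identify the degree-$l$ part $f_l$ of $f\in\mathcal F$ with a symmetric tensor in $V^{\otimes l}$, and set $\langle f,g\rangle=\sum_l l!\langle f_l,g_l\rangle$. Multiplication is the symmetrized tensor product. In bounded degree this norm is equivalent to the coefficient norm, and $\|fg\|\le C\|f\|\|g\|$.

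Lift (3.3) to $\mathcal F$. With $\xi_{i0}=1$ and $c_{ab}$ the coefficients of $\phi_k$, put
$$\Theta^0=0,\qquad\Phi_i^k=\sum_{a,b}c_{ab}\,\xi_{ia}(\Theta_i^k)^b,\qquad\Theta^{k+1}=W\Phi^k.$$

*Step 1: operator bounds.* A *flattening* of a tensor is the matrix obtained by dividing its slots into row slots and column slots. It is *proper* if both sets are nonempty. Let $\rho(f)$ be the largest operator norm of a proper flattening of a homogeneous part of $f$, with $\rho(f)=0$ for linear $f$.

Consider families $(f_i)_{i\le n}$ of bounded degree with no constant terms. Call such a family *tame* if all proper flattenings of the tensors $\sum_ie_i\otimes(f_i)_l$ have norm at most $C$. The families $(\xi_{i1})$ and $(\xi_{i2})$ are tame. Tameness is preserved by linear combinations and by multiplication by $W$. We claim that, for tame $f$ and $g$,
$$(f_ig_i)\text{ is tame},\qquad \rho\Big(\sum_ic_if_ig_i\Big)\le C\max_i|c_i|. \tag{3.4}$$

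It suffices to treat unsymmetrized products of homogeneous parts. A flattening of $f_i\otimes g_i$ is $Y_i\otimes Z_i$, where $Y_i$ and $Z_i$ are flattenings of the factors. Their norms are bounded. Tameness gives $\|\sum Y_i^TY_i\|\le C$ if $Y_i$ has a column slot, and $\|\sum Z_iZ_i^T\|\le C$ if $Z_i$ has a row slot.

For the first claim, transpose if necessary so that $i$ is a row index. One factor, say $Y_i$, has a column slot. Then $\|\sum Y_i^TY_i\otimes Z_i^TZ_i\|\le C$, as required.

For the second claim, both slot sets are nonempty. After possibly exchanging the factors, $Y_i$ has a column slot and $Z_i$ has a row slot. Writing $Y_i\otimes Z_i=(I\otimes Z_i)(Y_i\otimes I)$ gives
$$\Big\|\sum c_iY_i\otimes Z_i\Big\|\le\max|c_i|\,\Big\|\sum Z_iZ_i^T\Big\|^{1/2}\Big\|\sum Y_i^TY_i\Big\|^{1/2}.$$
This proves (3.4).

By induction, all $\Theta^k$ and $\Phi^k$ are tame. Since $c_{00}=c_{01}=0$, we have $\Phi_i^k=\ell_i+P_i$, where $\ell_i\in V_i$ and $(P_i)$ is a linear combination of products of two tame families. Let $f^{(j)}$ be the sum of the monomials of $f$ that involve site $j$. Then
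$$\rho(\Theta_i^k)=o(1),\qquad\max_j\|(\Theta_i^k)^{(j)}\|=o(1). \tag{3.5}$$
The first bound follows from (3.2) and (3.4). For the second, the linear part at site $j$ is $W_{ij}\ell_j$. In higher degrees, projecting one slot onto $V_j$ leaves a tensor of norm at most $\sqrt2\rho(\Theta_i^k)$.

*Step 2: inner products of products.* Let $f_1,\dots,f_a,g_1,\dots,g_b$ have bounded degrees and norms, no constant terms, and $\rho=o(1)$. Then
$$\Big\langle\prod_rf_r,\prod_rg_r\Big\rangle=\mathbf 1_{a=b}\sum_{\pi\in\mathfrak S_a}\prod_r\langle f_r,g_{\pi(r)}\rangle+o(1). \tag{3.6}$$
For homogeneous factors, the left side is a sum of contractions over all bijections between the slots on the two sides. Bijections that match whole factors give the displayed sum.

In any other bijection some factor, say $g_1$, is matched partly to one factor, say $f_1$, and partly to others. Flatten $g_1\otimes\cdots\otimes g_b$ according to whether a slot is matched to $f_1$. This induces a proper flattening of $g_1$, so the operator norm is at most $C\rho(g_1)$. The contraction is therefore $o(1)$.

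*Step 3: Gram matrices.* Let $K$ and $\Gamma$ be the Gram matrices of $\Theta^k$ and $\Phi^k$, and put $\eta_i=\max_j|K_{ij}-s_k\delta_{ij}|\le C$. We prove by induction that
$$\sum_i\eta_i=o(n),\qquad\|\Gamma-\nu_kI\|_{\rm F}^2=o(n). \tag{3.7}$$
The first assertion is trivial for $k=0$. Suppose it holds at $k$. By (3.5) and (3.6),
$$\Gamma_{ii}=N_G(\phi_k,K_{ii})+o(1),\qquad|\Gamma_{ij}|\le C\eta_i+o(1)\quad(j\ne i).$$
For $j\ne i$ we have $\Gamma_{ij}=\langle P_i,P_j\rangle$. If $f$ and $g$ have no constant terms, then $|\langle fg,h\rangle|\le C\|f\|\|g\|\rho(h)$. Hence, with suitable signs, (3.4) gives
$$\sum_{j\ne i}|\Gamma_{ij}|=\Big\langle P_i,\sum_{j\ne i}\pm P_j\Big\rangle\le C.$$
Thus $\sum_{j\ne i}\Gamma_{ij}^2\le C\eta_i+o(1)$, and the second assertion follows. The Gram matrix of $\Theta^{k+1}$ is $\nu_kW^2+W(\Gamma-\nu_kI)W$. The last term has squared Frobenius norm $o(n)$, so (3.2) gives the first assertion at $k+1$.

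*Step 4: repeated sites.* Let $\Pi$ be the orthogonal projection onto the span of the monomials in which some site occurs more than once. In bounded degree,
$$\|\Pi(fg)\|\le C\Big(\|\Pi f\|\|g\|+\|f\|\|\Pi g\|+\|f\|\max_j\|g^{(j)}\|\Big). \tag{3.8}$$
Indeed, suppose $\Pi f=\Pi g=0$. Only pairs of monomials that share a site contribute, and each coefficient of $fg$ involves boundedly many pairs. So $\|\Pi(fg)\|^2\le C\sum_j\|f^{(j)}\|^2\|g^{(j)}\|^2$, while $\sum_j\|f^{(j)}\|^2\le C\|f\|^2$. The general case follows by splitting $f$ and $g$.

By (3.5) and (3.8), $\|\Pi\Phi_i^k\|\le C\|\Pi\Theta_i^k\|+o(1)$. Since $\Pi\Theta^{k+1}=W\Pi\Phi^k$, induction yields
$$\sum_i\|\Pi\Theta_i^k\|^2+\sum_i\|\Pi\Phi_i^k\|^2=o(n). \tag{3.9}$$
The substitution $\xi_{ia}\mapsto t_i^a$ sends $\Phi_i^k$ to $g_i^k$. It is bounded in bounded degree, and it maps $\ker\Pi$ isometrically onto $(\mathcal Q,\|\cdot\|_G)$. The lemma now follows from (3.1), (3.7) and (3.9). □

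### 3.2 Restoring feasibility

Deleting cubes destroys invariance. The next lemma shows that both constraints of (2.1) can be met at comparable cost.

**Lemma 3.3.** *Fix $d$. For all large $n$ and every invariant polynomial $h$ of degree at most $d$, there is $h'\in\mathcal H$ of degree at most $d$ with $|h-h'|\le C|h-[h]|$.*

*Proof.* Homogeneous parts of invariant polynomials are invariant. We may therefore take $h$ to be a symmetric tensor in $S^{\otimes d}$, where $S=\ker H$ and $d\ge3$. The unit vectors $a_i=(I-H)e_i/\sqrt{1-H_{ii}}$ satisfy
$$\sum_i\langle a_i,z\rangle^2\le C\|z\|^2,\qquad\eta:=\max_{i\ne j}|\langle a_i,a_j\rangle|\to0. \tag{3.10}$$

Consider partitions $\pi$ of the $d$ slots into singletons and at least one *large* block, meaning a block of size at least three. A labeling $\mathbf i$ assigns an index in $\{1,\dots,n\}$ to each large block. Let $a_{\mathbf i}$ be the tensor that carries $a_i$ in every slot of each block labeled $i$. For a family $x=(x_{\mathbf i})$ of tensors over $S$ on the singleton slots, put
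$$U_\pi x=\sum_{\mathbf i}a_{\mathbf i}\otimes x_{\mathbf i},\qquad S_\pi=\operatorname{range}U_\pi.$$
A tensor in $S^{\otimes d}$ is orthogonal to every $S_\pi$ exactly when its entries with three equal indices vanish. Moreover, $\|U_\pi^*h\|\le C|h-[h]|$.

Given $\pi$ and $\pi'$, call a slot *shared* if it lies in a large block of both. Write $\mathbf i\sim\mathbf j$ if the two labelings agree at all shared slots. We claim that
$$\langle U_\pi x,U_{\pi'}y\rangle=\sum_{\mathbf i\sim\mathbf j}\langle a_{\mathbf i}\otimes x_{\mathbf i},a_{\mathbf j}\otimes y_{\mathbf j}\rangle+O(\eta)\|x\|\|y\|. \tag{3.11}$$
The term indexed by $(\mathbf i,\mathbf j)$ equals $\omega_{\mathbf{ij}}\langle x_{\mathbf i}(\mathbf j),y_{\mathbf j}(\mathbf i)\rangle$. Here $\omega_{\mathbf{ij}}$ is the product of the inner products $\langle a_i,a_j\rangle$ over the shared slots. The tensor $x_{\mathbf i}(\mathbf j)$ is $x_{\mathbf i}$ contracted with the factors of $a_{\mathbf j}$ that occupy its slots, and $y_{\mathbf j}(\mathbf i)$ is defined likewise.

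Fix a shared slot, and let $\sum'$ run over labelings that disagree there. Then
$$\sum\nolimits'_{\mathbf j}|\omega_{\mathbf{ij}}|\,\|x_{\mathbf i}(\mathbf j)\|^2\le C\eta\|x_{\mathbf i}\|^2.$$
To see this, bound the factor at the chosen slot by $\eta$, and sum over the labels of the large blocks of $\pi'$ one at a time. If a block contains a singleton of $\pi$, apply (3.10) in that slot and bound its other factors by one. Otherwise the block has two shared slots besides the chosen one, and we use $\sum_j|\langle a_i,a_j\rangle\langle a_{i'},a_j\rangle|\le C$. The symmetric estimate holds for $y$. The Cauchy–Schwarz inequality and a sum over the shared slots prove (3.11).

Taking $\pi'=\pi$ gives $\|U_\pi x\|^2=(1+O(\eta))\|x\|^2$. In general, let $\pi''$ be the finest common coarsening of $\pi$ and $\pi'$. The pairs $\mathbf i\sim\mathbf j$ correspond bijectively to the labelings $\mathbf l$ of $\pi''$. The sum in (3.11) is then $\langle Jx,J'y\rangle$, where $(Jx)_{\mathbf l}=x_{\mathbf i}(\mathbf j)$ and $(J'y)_{\mathbf l}=y_{\mathbf j}(\mathbf i)$. Applying (3.11) to $(\pi,\pi'')$ gives $\|U_{\pi''}^*U_\pi-J\|\le C\eta$. The analogous estimate for $(\pi',\pi'')$ gives $\|J'\|\le C$. Therefore
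$$U_\pi x\perp S_{\pi''}\quad\Longrightarrow\quad|\langle U_\pi x,U_{\pi'}y\rangle|\le C\eta\|x\|\|y\|. \tag{3.12}$$

Coarser partitions have smaller spaces $S_\pi$. Let $S_\pi^0$ be the orthogonal complement, within $S_\pi$, of the spaces of all strictly coarser partitions. Then $\sum S_\pi^0=\sum S_\pi$. If $\pi\ne\pi'$, then $\pi''$ is strictly coarser than one of them. By (3.12), unit vectors of $S_\pi^0$ and $S_{\pi'}^0$ have inner product $O(\eta)$.

Let $g$ be the projection of $h$ onto $\sum S_\pi$, and write $g=\sum U_\pi x^\pi$ with $U_\pi x^\pi\in S_\pi^0$. For large $n$ we have $\sum\|x^\pi\|^2\le2\|g\|^2$, so
$$\|g\|^2=\sum_\pi\langle U_\pi^*h,x^\pi\rangle\le C|h-[h]|\,\|g\|.$$
The space $\sum S_\pi$ is stable under permutations of the slots, so $g$ is symmetric. Take $h'=h-g$. □

### 3.3 Primal and dual solutions

*Proof of Theorem 3.1.* We first prove (ii). In (3.3) take $W=L$, $G=B$, $\phi_0=t$, and
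$$\phi_k=t-b_k(t-\theta)^2,\qquad b_k=\frac{\gamma}{A+4s_k+2s_k^2}\qquad(k\ge1). \tag{3.13}$$
Then
$$\nu_k=1-2b_k\gamma+b_k^2(A+4s_k+2s_k^2)=F(\nu_{k-1}),$$
so $\nu_k=v_k$. The identity
$$t-\theta^{k+1}=\frac{(I-H)t}{1-\kappa_n}-L(g^k-t)$$
shows inductively that $h=g^k-t$ is invariant. Its degree is at most $d=2^k$. Lemmas 3.2 and 3.3, with (3.1), give $h'\in\mathcal H^n$ of degree at most $d$ with $\operatorname{Gram}(t+h')\simeq v_kI$.

Among the elements of $\mathcal H$ of degree at most $d$, project each $h_i'$ orthogonally onto the subspace defined by $(\Delta^lh)(0)=0$ for $0\le l\le d$. Call the result $h_i''$. The Gram matrices of $t+h'$ and $t$ have operator norm $o(n)$. Thus $\sum_i\langle h_i',e\rangle_B^2=o(n)$ uniformly over unit vectors $e$. The subspace has codimension at most $d+1$, so $\|h'-h''\|_B^2=o(n)$.

Take the estimator with mean polynomial $m=H(t+h'')$. For independent centered errors of any common variance $1+s$,
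$$\mathbb EX\widehat\beta=(e^{s\Delta/2}m)(X\beta)=X\beta+H(e^{s\Delta/2}h'')(0)=X\beta.$$
Under Assumption 1, its covariance is $H\operatorname{Gram}(t+h'')H\simeq v_kH$. This proves (ii) and the upper bound in (i).

For the lower bounds take $W=L'$ and $G=B^*$. For $s\ge0$, put $c=\gamma/(\tau s^2+4s+2)$ and
$$\psi_s(t,\theta)=t+c\big\{(t-\theta)\big((2s+1)t+\theta\big)-\gamma s\,t^2\theta\big\}.$$
The coefficients of $1,\theta,\theta^2$ are $t+c(2s+1)t^2$, $-cs(2t+\gamma t^2)$ and $-c$. Hence
$$N_{B^*}(\psi_s,s)=1+c^2\tau s^4+4c^2s^3+2c^2s^2=1+\frac{\gamma^2s^2}{\tau s^2+4s+2}.$$
Choose $\phi_k=\psi_{s_k}$ for $k\ge1$. Since $s_k=\nu_{k-1}/\lambda$, this gives
$$1/\nu_k=F(1/\nu_{k-1}).$$

Let $\mathcal I$ be the ideal generated by the cubes $t_i^3$ and the entries of $Ht$. Let $\mathfrak m$ be the ideal generated by $t_1,\dots,t_n$. If $f\in\mathcal I$, then $f(\partial)$ annihilates $\mathcal H$. Using $t^2\theta=t^3-t^2(t-\theta)$, we obtain
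$$t-\theta^{k+1}=\frac{Ht}{\kappa_n}-L'(g^k-t),\qquad g_i^{k+1}-t_i\in(t_i-\theta_i^{k+1})\,\mathfrak m+(t_i^3). \tag{3.14}$$

Put $f=Hg^k$. For both choices of $\phi_0$ below, its linear part is $Ht$. Let $m=Ht+h$, with $h\in\mathcal H^n$, be the mean polynomial of an estimator of finite risk. If $(f_i(\partial)h_i)(0)=0$ for all $i$, then (2.2) and Lemma 3.2 give
$$p=\sum_i(f_i(\partial)m_i)(0)\le\|H[g^k]\|_{B^*}\|m\|_B=\big(p\nu_k+o(n)\big)^{1/2}\|m\|_B. \tag{3.15}$$
The risk is then at least $1/\nu_k-o(1)$, uniformly over such estimators.

First choose $\phi_0=t$. Then $\nu_0=A/\tau$, so $1/\nu_k=u_k$. By (3.14), all entries of $g^k-t$ lie in $\mathcal I$, and so do those of $f$. Thus (3.15) applies in every degree, and $\liminf R_n\ge u_k$. Letting $k\to\infty$ and using Lemma 2.4 completes (i).

Next choose $\phi_0=\psi_0$. Then $1/\nu_k=v_k$ and $g_i^0-t_i\in\mathfrak m^2$. By (3.14), the entries of $g^k-t$ and of $f$ lie in $\mathcal I+\mathfrak m^{k+2}$. Thus (3.15) applies to estimators of degree at most $k+1$. Together with (ii), this proves (iii). □

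The same certificate gives a bound of Bhattacharyya type [3] with no restriction on the form of the estimator. It exceeds $u_0$ whenever $\gamma\neq0$.

**Theorem 3.4.** *Under Assumptions 1 and 2, every estimator that is unbiased throughout the SLS model satisfies, at every $\beta$,*
$$\frac1p\mathbb E\|X(\widehat\beta-\beta)\|^2\ge1-\frac{\gamma^2}{A+2u_0^2\kappa^2/(1-\kappa^2)}-o(1).$$

*Proof.* Translate so that $\beta=0$, and assume that $T=X\widehat\beta(\varepsilon)$ is square integrable. Project $T$ in $L^2$ onto $\{h(\varepsilon):h\in\mathcal Q^n\}$, and let $m$ be the mean polynomial of the projection. Then $\mathbb E\|T\|^2\ge\|m\|_B^2$. If $\zeta_{i1},\zeta_{i2}$ is the basis dual to $\varepsilon_i,\varepsilon_i^2-1$ in their span, then
$$m(t)=\mathbb E\Big[T\prod_i(1+t_i\zeta_{i1}+t_i^2\zeta_{i2})\Big].$$

Approximate each $\zeta_{ia}$ in $L^2$ by bounded functions of $\varepsilon_i$ having the same inner products with $1,\varepsilon_i,\varepsilon_i^2$. For small $t\in\operatorname{range}X$, the product becomes the density of independent responses with means $t_i$ and variance one. By unbiasedness, the expectation equals $t$. This is a polynomial identity, so it holds on all of $\operatorname{range}X$. Passing to the limit shows that $m-Ht$ vanishes there.

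Take $W=L'$, $G=B^*$, $\phi_0=t$ and $\phi_1=t+\frac c2(t-\theta)^2$. The entries of $Hg^1$ are polynomials in $Ht$, so (3.15) holds with $k=1$. Here $s_1=1/(\lambda u_0)$ and
$$\nu_1=1+\frac{(c-\gamma)^2}{\tau}+ac^2,\qquad a=\frac{s_1A}{\tau}+\frac{s_1^2}2=\frac{1-\kappa^2}{2u_0^2\kappa^2}.$$
The best $c$ gives $1/\nu_1=1-\gamma^2/(A+1/a)$. □

## 4 Alternate Updating Method

The estimators in Theorem 3.1(ii) use the error moments and large tensors. We now give a method that needs neither. When $H_{ii}=\kappa_n$, the number $(Lz)_i$ is exactly the leave-one-out least squares prediction of $z_i$. The method alternates between this prediction and a quadratic correction of the responses. The correction is the one used in quadratic estimating functions [4], applied here to leave-one-out residuals.

**Algorithm 1** The leave-one-out alternate updating method

**Initialization:** Choose $K\ge1$ and clipping levels $M_1,\dots,M_K\ge1$. Set $z^0=y$.

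**Step 1:** For $k=1,\dots,K$:

**(1a)** Compute $r^k=y-Lz^{k-1}$.

**(1b)** Let $q^k$ be the vector with entries $\min\{(r_i^k)^2,M_k\}$, centered at their average.

**(1c)** Set $z^k=y-\dfrac{\langle r^k,q^k\rangle}{\|q^k\|^2}\,q^k$, with $z^k=y$ if $q^k=0$.

**Step 2:** Return $\widehat\beta^K=(X^TX)^{-1}X^Tz^K$.

After one QR factorization of $X$, each iteration costs $O(np)$ operations.

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold, and that $\sup_{n,i}\mathbb E|\varepsilon_i|^{4+\delta}<\infty$ for some $\delta>0$. For each fixed $K$ there is a constant $C$ such that, for all fixed clipping levels,*
$$\limsup_{n\to\infty}\big|R(\widehat\beta^K)^{1/2}-v_K^{1/2}\big|\le C\sum_{k=1}^KM_k^{-\delta/4}\prod_{l>k}M_l^{1/2}.$$
*For $M_k=M^{(1+2/\delta)^{K-k}}$, the right side is $CKM^{-\delta/4}$. Thus the limiting risk is arbitrarily close to $v_+$ when $K$, and then $M$, are large enough.*

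*Proof.* Since $LX=X$, the method is equivariant, and we may take $\beta=0$. We use the notation of the proof of Lemma 3.2 for the recursion (3.13). For $f\in\mathcal F$, let $\widetilde f$ be the random variable obtained from $(1-\Pi)f$ by substituting $\xi_{i1}=\varepsilon_i$ and $\xi_{i2}=\varepsilon_i^2-1$. Put $\widetilde z^k=\widetilde{\Phi^k}$. By (3.7) and (3.9),
$$\mathbb E\|H\widetilde z^k\|^2/p\to v_k. \tag{4.1}$$

Fix $k\ge1$, and abbreviate $\Theta=\Theta^k$ and $s=s_k$. Let $\widetilde q_i$ be the random variable associated with $\xi_{i2}-2\xi_{i1}\Theta_i+\Theta_i^2$, and let $\widetilde r=\varepsilon-\widetilde\Theta$. Then
$$\widetilde r=\varepsilon-L\widetilde z^{k-1},\qquad\widetilde z^k=\varepsilon-b_k\widetilde q.$$

*Step 1: normal approximation.* Put $\alpha=2+\delta/2$. In bounded degree,
$$\|\widetilde f\|_{L^\alpha}\le C\|f\|. \tag{4.2}$$
To prove this, group the monomials by their largest site. The groups are martingale differences $d_j$, so Burkholder's inequality gives $\|\sum d_j\|_{L^\alpha}^2\le C\sum\|d_j\|_{L^\alpha}^2$. Now use induction on the degree.

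As in [16], replace the pairs $(\varepsilon_j,\varepsilon_j^2-1)$ one at a time by independent $N(0,B)$ vectors. Bound (4.2) holds at every stage. By Taylor expansion, $\mathbb E\exp(\mathrm i\widetilde f)$ changes in total by at most $C\sum_j\|f^{(j)}\|^{\min(\alpha,3)}$. By (3.5), this is $o(1)$ for every fixed linear combination of $\Theta_i$, $\Theta_{i'}$ and $\Theta_i^2$.

By (3.7)–(3.9), there is a set $J_n$ of $n-o(n)$ indices on which $\eta_i$, $\|\Pi\Theta_i\|$ and $\|\Pi(\Theta_i^2)\|$ tend to zero uniformly. Take any sequence of distinct $i,i'\in J_n$. After the replacement, our three variables agree, up to $o(1)$ in $L^2$, with the multiple Wiener–Itô integrals $\mathsf I(\Theta_i)$, $\mathsf I(\Theta_{i'})$ and $\mathsf I(\Theta_i^2)$.

We use two standard facts [17, Theorems 2.7.10, 5.2.7 and 6.2.3]. The first is the product formula
$$\mathsf I_a(f)\mathsf I_b(g)=\sum_rr!\binom ar\binom br\mathsf I_{a+b-2r}(f\otimes_rg),$$
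where $\otimes_r$ contracts $r$ slots. The second says that a vector of multiple integrals of fixed orders is asymptotically normal if its covariance converges and $\|f\otimes_rf\|\to0$ for each kernel $f$ of order $a$ and each $0<r<a$.

By (3.5), every contraction with $1\le r<\max(a,b)$ between homogeneous parts of $\Theta_i$ tends to zero, and likewise for $\Theta_{i'}$. Passing to subsequences along which the covariances converge, we conclude that
$$\big(\widetilde{\Theta_i},\widetilde{\Theta_{i'}},\widetilde{\Theta_i^2}\big)\ \Longrightarrow\ (Z,Z',Z^2-s),$$
where $Z$ and $Z'$ are independent $N(0,s)$ variables. Deleting the monomials that involve site $i$ or $i'$ changes these variables by $o(1)$ in $L^2$. Hence they are asymptotically independent of $(\varepsilon_i,\varepsilon_{i'})$. Moreover, the variable associated with $\xi_{i1}\Theta_i$ is $\varepsilon_i$ times that associated with $\Theta_i-\Theta_i^{(i)}$. Therefore, uniformly on $J_n$,
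$$\widetilde q_i-(\widetilde r_i^{\,2}-1-s)\to0\quad\text{in probability}. \tag{4.3}$$

*Step 2: the estimated weight.* By (4.2), the variables $\widetilde q_i$, $\widetilde r_i^{\,2}$, $\widetilde q_i^{\,2}$ and $\widetilde r_i\widetilde q_i$ are uniformly integrable. Step 1 gives their limiting means and shows that they are asymptotically independent at distinct indices of $J_n$. By truncation and Chebyshev's inequality, their averages converge in probability to
$$0,\qquad1+s,\qquad A+4s+2s^2,\qquad\gamma,$$
respectively. In particular, $\langle\widetilde r,\widetilde q\rangle/\|\widetilde q\|^2\to b_k$ in probability, and $\|\widetilde r\|\le C\|\widetilde q\|$ with probability tending to one.

*Step 3: comparison with the algorithm.* Write $\|x\|_{(n)}^2=\mathbb E\|x\|^2/n$ and $e_k=\limsup_n\|z^k-\widetilde z^k\|_{(n)}$, so that $e_0=0$. The function $\min\{x^2,M_k\}$ has Lipschitz constant $2M_k^{1/2}$. By (4.2), clipping $\widetilde q_i+1+s$ at $M_k$ changes it by at most $CM_k^{-\delta/4}$ in $L^2$. Centering is a contraction, and the average of $\widetilde q$ tends to zero in $L^2$. With (4.3) and uniform integrability, these facts give
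$$\limsup_n\|q^k-\widetilde q\|_{(n)}\le CM_k^{1/2}e_{k-1}+CM_k^{-\delta/4}.$$

Let $P_q$ denote the orthogonal projection onto the span of $q$. Since $\|P_q-P_{\widetilde q}\|\le\|q-\widetilde q\|/\|\widetilde q\|$, Step 2 shows that, with probability tending to one,
$$\|z^k-\widetilde z^k\|=\|P_{q^k}r^k-b_k\widetilde q\|\le\|r^k-\widetilde r\|+C\|q^k-\widetilde q\|+o(1)\|\widetilde q\|.$$
The exceptional event is negligible in $\|\cdot\|_{(n)}$, by (4.2) and the deterministic bound $\|z^k\|\le C\|\varepsilon\|$. Thus $e_k\le CM_k^{1/2}e_{k-1}+CM_k^{-\delta/4}$. Iterating this inequality and using (4.1) proves the theorem. □

## 5 Numerical Values

We evaluate the formulas for the error law $(\chi^2(3)-3)/\sqrt6$ used in [20]. Here $\gamma^2=8/3$ and $\mu_4=7$, so Lemma 2.4 applies. The entries of Table 1 are computed from (1.1) and (1.2), not simulated.

Table 1: Limiting risk relative to OLS.

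| $\kappa$ | Classical formula $u_0$ | Second-order optimum $v_-=v_+$ | Linear-plus-quadratic optimum $v_1$ |
|---|---|---|---|
| 0.10 | 0.556 | 0.574 | 0.588 |
| 0.25 | 0.556 | 0.614 | 0.647 |
| 0.50 | 0.556 | 0.734 | 0.778 |
| 0.75 | 0.556 | 0.917 | 0.926 |

The classical formula promises a variance reduction of 44%. With two observations per parameter, the best second-order reduction is 27%.

Several roots can occur for extremely skewed errors. For example, let $A=50$, $\gamma^2=49.9$ and $\lambda=10$. With $r=\lambda v$, equation (1.2) becomes $2r^3-16r^2+10r-1=0$, which has three roots in $(0,10)$.

## 6 Conclusions

For balanced designs with proportionally many regressors, the efficiency of second-order estimation is governed by the cubic (1.2). When its root in $[0,1]$ is unique, that root is the limiting minimax risk of the whole class. Exact unbiasedness then costs nothing asymptotically. Under $4+\delta$ moments, repeated least squares fits approach the optimum without solving a non-convex problem.

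When the cubic has several roots, we have not determined whether estimators of growing degree can improve on $v_+$. Designs with unequal leverages are not treated. The lower bounds cover second-order estimators and unbiased estimators, and they make no claim about other estimators, including the minimizer of the original SLS objective.
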